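# Exact minimax rates for the interarrival moments of a renewal process observed at a fixed step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary renewal process observed on $[0,T]$ with a fixed sampling step. Its interarrival density $\tau$ is supported in a known compact subinterval of $(0,\infty)$ and lies in a Sobolev ball of index $s>1/2$. We study the estimation of $\int\psi\tau$ for bounded $\psi$. If $\psi$ is a continuous piecewise polynomial of degree exactly $k\ge1$ with knots on the sampling grid, the minimax quadratic risk has exact order $T^{-1}(\log T/\log\log T)^{k-1}$. For every other nonconstant $\psi$, it eventually exceeds $T^{-1}(\log T)^A$ for every $A$. Thus the mean can be estimated at the parametric rate, but the variance and the Laguerre coefficients cannot. The lower bounds hold on arbitrarily small smooth neighbourhoods, including under the dead-zone condition of Comte & Duval (2018).

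## 1. Introduction

### 1.1. Model and observations

Let $T_0<T_1<\dots$ be the jump times of a renewal process $R_t=\sum_{i\ge0}\mathbf 1_{T_i\le t}$. The variables $D_i=T_i-T_{i-1}$ are i.i.d. with density $\tau$ and mean $\mu$. We assume throughout:

**(A1)** $\tau$ is supported in a known interval $I=[a,b]$, with $0<a<b<\infty$.

**(A2)** $T_0$ is independent of $(D_i)$ and has density $\mu^{-1}\int_x^\infty\tau$, $x\ge0$.

We observe $(R_{i\Delta},\ i\Delta\le T)$, where $\Delta>0$ is fixed and $T\to\infty$. For a bounded measurable $\psi$ and a class $\mathcal C$ of densities, we study
$$\mathcal R_T(\psi,\mathcal C)=\inf_{\widehat\vartheta}\ \sup_{\tau\in\mathcal C}\ \mathbb E_\tau\Big[\Big(\widehat\vartheta-\int\psi\tau\Big)^2\Big].$$
With continuous observation, an empirical mean has risk $O(1/T)$ for every such $\psi$. We ask for which $\psi$ this survives sampling.

### 1.2. Earlier work

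Nonparametric inference for renewal processes goes back to Vardi (1982). Guédon & Cocozza-Thivent (2003) developed likelihood methods for count data. Duval (2013) obtained rates for the jump density of a renewal reward process when $\Delta\to0$. The effect of rounding on moments is the subject of Sheppard's corrections; see Janson (2006) and Schneeweiss et al. (2010). Here it is the partial sums that are rounded, so the errors telescope. We know of no earlier lower bound beyond the parametric one for the moments in this setting.

### 1.3. The dead-zone model

The closest work is Comte & Duval (2018), who estimate $\tau$ through its Laguerre coefficients. For fixed $\Delta$ they impose a dead zone, which here reads $\Delta<a$. They then describe an observed interarrival time as $D_i$ plus two independent uniform errors (Lemma 3 and formula (12) of their preprint). In such a convolution model, each moment and each Laguerre coefficient can be estimated with risk $O(1/T)$.

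This description cannot be exact, because the observed interarrival times belong to $\Delta\mathbb N$. The interarrival time and the two rounding errors are therefore not jointly independent. One may still hope that an estimator using the whole sequence of counts recovers the same accuracy. We show that none does.

### 1.4. Main results and organization of the paper

Put $\ell_T=\log T/\log\log T$. Under (A1) and (A2), on Sobolev balls of index $s>1/2$, the $k$-th moment of $\tau$ has minimax risk of exact order $\ell_T^{k-1}/T$. This order does not depend on $s$. More generally, Corollary 1 identifies all bounded $\psi$ whose risk is within a power of $\log T$ of the parametric one, and gives their exact rates.

Section 2 describes the statistical context. Sections 3 and 4 present the upper and lower bounds. Section 5 contains concluding remarks, and the main proofs are in Section 6.

## 2. Statistical context

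By a change of time scale, we take $\Delta=1$. Positive constants $c,C$ do not depend on $T$ and may change from line to line. All inequalities are stated for $T$ large enough.

### 2.1. Splines and classes of densities

Let $\mathcal S_k$ be the set of functions that agree almost everywhere on $I$ with a continuous function which is a polynomial of degree at most $k$ on each $I\cap[l,l+1]$, $l\in\mathbb Z$. In particular, $\mathcal S_0$ consists of the constants.

Fix $s>1/2$ and $M>0$. Let $\mathcal T$ be the set of densities satisfying (A1) and $\|\tau\|_{H^s(\mathbb R)}<M$. We assume that it is nonempty.

A *smooth neighbourhood* is the set $\mathcal V$ of all $C^\infty$ densities supported in $I$ that satisfy $\|\tau-\tau_*\|_{C^\nu}<r_0$. Here $\tau_*$ is one such density, and $\nu\in\mathbb N$ and $r_0>0$ are arbitrary. By contraction and mollification, $\mathcal T$ contains a smooth neighbourhood.

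### 2.2. Useful bounds

Set $V_i=T_i-\lfloor T_i\rfloor$ and $X_i=\lfloor T_i\rfloor-\lfloor T_{i-1}\rfloor$, so that
$$V_{i-1}+D_i=X_i+V_i.\tag{1}$$
Let $\Phi(z)=\mathbb E e^{zD_1}$ and $\lambda_j=\Phi(2\pi\mathrm ij)$. The periodizations of the elements of $\mathcal T$ are bounded in $H^s(\mathbb R/\mathbb Z)$, hence in supremum norm. Therefore, uniformly on $\mathcal T$,
$$\sum_j|\lambda_j|\le C,\qquad \sup_{j\ne0}|\lambda_j|\le1-c.\tag{2}$$
In particular, the density of $D_1+\dots+D_n$ modulo one is uniformly within $Ce^{-cn}$ of $1$.

Let $\omega(x)=\exp(-\frac1{x-a}-\frac1{b-x})\mathbf 1_{a<x<b}$. A *reference density* is a density $\tau=P\omega$, where the polynomial $P$ is positive on $I$. By polynomial approximation, every smooth neighbourhood contains one. Put
$$L=\lceil\log T\rceil,\qquad \Lambda=L^4,\qquad \|F\|_\tau^2=\int_{I^m}F^2/\tau^{\otimes m},$$
and let $\delta(y)$ be the distance from $y\in(a,b)$ to $\{a,b\}$. For a reference density, Cauchy's inequality on a disc of radius $c\delta(y)^2$ gives
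$$|\tau^{(j)}(y)|\le C^{j+1}j!\,\delta(y)^{-2j}\tau(x)\qquad\text{if }|x-y|\le c\delta(y)^2.\tag{3}$$
Since $\tau\le Ce^{-1/\delta}$, it follows that
$$\|\tau^{(j)}\|_\infty\vee\|\tau^{(j)}\|_\tau\le(Cj^3)^j\le\Lambda^j,\qquad 1\le j\le5L.\tag{4}$$

## 3. Upper bound

### 3.1. A minimum distance estimator

The estimator depends only on $(X_i)$, which is a function of $V_0$ and $(D_i)$. Under (A2), the density of $V_0$ is at most $(b+1)/a$. It therefore suffices to bound the risk when $V_0$ is uniform. Expectations in this section and in Sections 6.1–6.2 refer to that case. Each $V_i$ is then uniform and independent of the whole sequence $(D_j)$.

Fix $k\ge1$. Take $m=\lfloor T/(2b)\rfloor$, $N=\lceil2\ell_T\rceil$ and $K=\lceil C_*N\rceil$, where $C_*$ is a large constant depending on $k$ and $\mathcal T$. The variables $X_1,\dots,X_{m+K}$ are observed. With $Y_{i,n}=X_{i+1}+\dots+X_{i+n}$, define
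$$p_l=\mathbb P(X_1=l),\qquad \gamma_{l,n,d}(u)=\mathbb E\big[(\mathbf 1_{X_1=l}-p_l)(Y_{1,n}-nu)^d\big],$$
for $0\le l\le\lceil b\rceil$, $1\le n\le K$ and $1\le d<k$. Their empirical versions are
$$\widehat p_l=\frac1m\sum_{i=1}^m\mathbf 1_{X_i=l},\qquad \widehat\gamma_{l,n,d}(u)=\frac1m\sum_{i=1}^m(\mathbf 1_{X_i=l}-\widehat p_l)(Y_{i,n}-nu)^d.$$

Let $\Gamma_u(\tau)$ be the Euclidean vector formed by all the $p_l$ and all the $N^{-(d+1)/2}\gamma_{l,n,d}(u)$. Let $\widehat\Gamma_u$ be its empirical version, and put $\widehat\mu=m^{-1}\sum_{i\le m}X_i$. Choose $\widetilde\tau\in\mathcal T$ minimizing $\|\widehat\Gamma_{\widehat\mu}-\Gamma_{\widehat\mu}(\cdot)\|^2$ up to $1/T$.

### 3.2. Upper risk bound

**Proposition 1.** *Let $\psi\in\mathcal S_k$. For $\tau,\tau'\in\mathcal T$ and $u\in[0,b+1]$,*
$$\Big|\int\psi(\tau-\tau')\Big|\le CN^{(k-1)/2}\|\Gamma_u(\tau)-\Gamma_u(\tau')\|+C/T.$$

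**Proposition 2.** *Uniformly on $\mathcal T$, $\ \mathbb E\|\widehat\Gamma_{\widehat\mu}-\Gamma_{\widehat\mu}(\tau)\|^2\le C/T$.*

Applying these bounds and the triangle inequality to the estimator $\int\psi\widetilde\tau$ gives the following result.

**Theorem 1.** *Assume (A1) and (A2). If $k\ge1$ and $\psi\in\mathcal S_k$, then $\mathcal R_T(\psi,\mathcal T)\le C\ell_T^{k-1}/T$.*

## 4. Lower bound

### 4.1. Statement and consequences

**Theorem 2.** *Assume (A1) and (A2). Let $k\ge1$, and let $\psi$ be bounded and measurable with $\psi\notin\mathcal S_{k-1}$. For every smooth neighbourhood $\mathcal V$,*
$$\liminf_{T\to\infty}\ T\ell_T^{1-k}\,\mathcal R_T(\psi,\mathcal V)>0.$$

Theorems 1 and 2 together give the classification.

**Corollary 1.** *Assume (A1) and (A2), and let $\psi$ be bounded and measurable.*

1. *If $\psi\in\mathcal S_k\setminus\mathcal S_{k-1}$ for some $k\ge1$, then*
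$$\mathcal R_T(\psi,\mathcal T)\asymp\frac1T\Big(\frac{\log T}{\log\log T}\Big)^{k-1}.$$
2. *If $\psi$ belongs to no $\mathcal S_k$, then $T(\log T)^{-A}\mathcal R_T(\psi,\mathcal T)\to\infty$ for every $A$.*

The parametric rate is thus attainable exactly when $\psi\in\mathcal S_1$. Since $\mu^2$ can be estimated with risk $O(1/T)$, the variance of $D_1$ has minimax risk of order $\ell_T/T$. Every Laguerre coefficient falls under case 2.

Theorem 2 also applies to the Sobolev–Laguerre balls of Comte & Duval (2018), with or without a dead zone, as soon as their interior contains a $C^\infty$ density supported in $I$. Indeed, the $j$-th Laguerre function is an eigenfunction of $f\mapsto-(xf')'+xf$ with eigenvalue $2j+1$. On functions supported in $I$, each Sobolev–Laguerre norm is therefore dominated by a $C^\nu$ norm.

### 4.2. Local perturbations

The proof perturbs a reference density $\tau$ in the direction $\tau^{(k)}$. It then hides most of this perturbation by adding fine oscillations.

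For a polynomial $P$ in $m$ consecutively indexed variables $\xi_j$, write
$$P\tau=P(\partial_1,\dots,\partial_m)\tau^{\otimes m},\qquad |P|=\sum_\gamma|P_\gamma|\Lambda^{|\gamma|}.$$
The norm $|\cdot|$ is submultiplicative. All the polynomials we apply to $\tau$ have degree at most $5L$ in each variable. By (4),
$$\|P\tau\|_1\le\|P\tau\|_\tau\le|P|.$$

Put $\nabla_j=\xi_j-\xi_{j+1}$. This is differentiation with respect to the jump time between steps $j$ and $j+1$. Write $P\sim P'$ if $P$ and $P'$ become equal when monomials that differ by a shift of indices are identified.

For $F\in L^1(\mathbb R^m)$ and $S_j=x_1+\dots+x_j$, set
$$\|F\|_{\rm obs}=\sup_{t\in\mathbb R,\ |\Psi|\le1}\Big|\int\Psi\big(\lfloor t+S_1\rfloor,\dots,\lfloor t+S_{m-1}\rfloor,\,t+S_m\big)F(x)\,dx\Big|.$$
This measures what is seen of a block of steps whose two end times are known exactly. Conditioning on the other steps gives
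$$\|F_1\otimes F\otimes F_2\|_{\rm obs}\le\|F_1\|_1\|F\|_{\rm obs}\|F_2\|_1,\qquad \|F\|_{\rm obs}\le\|F\|_1.\tag{5}$$
A quantity is *negligible* if it is $O(T^{-B})$ for every $B$.

### 4.3. Spreading a derivative over many steps

Let $k\ge2$. From now on, $N$ is an integer with $k\le N\le L/\log L$. Let $e_j$ denote the elementary symmetric polynomials, and put
$$\bar e_m=\binom mk^{-1}e_k(\xi_1,\dots,\xi_m),\qquad H_r(x,y)=\sum_{p+q=r}x^py^q,\qquad H_{-1}=0.$$

**Lemma 1.** *We have*
$$\xi_1^k\sim2\bar e_N-\bar e_{2N+1}+\sum_{n=1}^{2N+1}\mathcal N_n,\qquad \mathcal N_n=\nabla_0\nabla_n\sum_{r=0}^{k-2}H_r(\xi_0,\xi_{n+1})P_{n,r}.\tag{6}$$
*Each $P_{n,r}$ is a linear combination, with coefficients $O(N^{k+1})$, of the polynomials $e_j(\xi_1,\dots,\xi_n)H_d(\xi_1,\xi_n)$ with $j+d=k-2-r$.*

The terms $\bar e_N$ and $\bar e_{2N+1}$ spread the $k$ derivatives over about $N$ steps. They carry information $O(N^{1-k})$ per step. Because of the factor $\nabla_0\nabla_n$, the counts see $\mathcal N_n$ only through trajectories in which two jumps, $n$ steps apart, fall on grid points.

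### 4.4. Hiding the remaining terms

The next result reproduces the effect of all the $\mathcal N_n$ inside the renewal model. Set $\mathcal N_n=0$ for $n>2N+1$.

**Proposition 3.** *Let $k\ge2$, $A\ge2$ and $\nu\in\mathbb N$. There is $c_0=c_0(k,A,\nu)>0$ such that the following holds for $N=\lfloor c_0L/\log L\rfloor$. For every reference density $\tau$ and large $T$, there are $C^\infty$ functions $g,h$ with zero integral and*
$$|g|\le L^{-A}\tau,\quad\|g\|_{C^\nu}\le L^{-A},\qquad |h|\le T^{1/10}\tau,\quad\|h\|_{C^\nu}\le T^{1/10}.\tag{7}$$
*Moreover, put $G_n=\sum_{j=1}^ng^{\otimes(j-1)}\otimes h\otimes g^{\otimes(n-j)}$. There are polynomials $W_n(\xi_0,\dots,\xi_{n+1})$ without constant term such that, uniformly in $1\le n\le L$,*
$$|W_n-\mathcal N_n|\le L^{-A}\qquad\text{and}\qquad\|\tau\otimes G_n\otimes\tau-W_n\tau\|_{\rm obs}\ \text{ is negligible}.\tag{8}$$

Smoothness forces $g$ to be as small as a negative power of $L$. To compensate for up to $2N$ factors $g$, the function $h$ has size $L^{O(N)}$. It must remain below a small power of $T$, and this gives $N\asymp\ell_T$.

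## 5. Concluding remarks

At a fixed step, each additional moment costs a factor $\log T/\log\log T$. Neither a dead zone nor any finite amount of smoothness removes this cost.

The results are minimax statements, and the least favourable densities depend on $T$. The lower bounds extend to every larger class, in particular to classes with unbounded supports. The upper bound uses compact support and knowledge of $\mathcal T$, and we make no claim about its computational cost. We have not determined the sharp constants, or the exact orders in case 2 of Corollary 1.

## 6. Main proofs

### 6.1. Proof of Proposition 1

Extend $\psi$ to a compactly supported continuous spline of degree at most $k$ with integer knots. The function $f(x)=\sum_{j\ge1}\psi'(x-j)$ is a polynomial of degree less than $k$ on each cell, and $\int_0^1f(x+v)dv=\psi(x)$. By (1), $\int\psi\tau=\mathbb Ef(X_1+V_1)$.

As $V_1$ is uniform, $\int\psi\tau$ is a fixed linear combination of the $p_l$ and of the $A_l^{(d)}(0)$, $1\le d<k$, where
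$$A_l(z)=\mathbb E\big[(\mathbf 1_{X_1=l}-p_l)e^{zV_1}\big].$$
Let $U(z)=\int_0^1e^{-zv}dv$. Since $U(0)=1$ and $A_l(0)=0$, we may use the $(UA_l)^{(d)}(0)$ instead.

We have $Y_{1,n}=\lfloor V_1+D_2+\dots+D_{n+1}\rfloor$. Expanding $x\mapsto e^{-z(x-\lfloor x\rfloor)}$ in Fourier series, as is classical for rounded variables (see Janson (2006)), gives
$$\mathbb E\big[(\mathbf 1_{X_1=l}-p_l)e^{z(Y_{1,n}-nu)}\big]=\sum_{j\in\mathbb Z}(UA_l)(z+2\pi\mathrm ij)\,\big(e^{-uz}\Phi(z+2\pi\mathrm ij)\big)^n.\tag{9}$$
The values at $z+2\pi\mathrm ij$ of $U$, $A_l$ and their derivatives are Fourier coefficients of bounded functions. By Cauchy–Schwarz, the series converges locally uniformly, and $\sum_j|(UA_l)^{(d)}(2\pi\mathrm ij)|\le C$.

We remove the terms $j\ne0$ with a filter of small $\ell^2$ norm that appears only in the analysis. This device is used in structure-blind recovery; see Ostrovsky et al. (2016).

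Let $\mathcal Z$ list the $\lambda_j$, $j\ne0$, of both $\tau$ and $\tau'$ whose modulus exceeds $1/N$. By (2), it has $O(N)$ elements. Define
$$q(\zeta)=\frac1N\sum_{n=N}^{2N-1}\zeta^n\prod_{\lambda\in\mathcal Z}\Big(\frac{\zeta-\lambda}{1-\lambda}\Big)^k,\qquad \mathcal P=1-(1-q)^k=\sum_n\pi_n\zeta^n.$$
By (2), the coefficients of the product over $\mathcal Z$ have bounded $\ell^1$ norm. Hence $\|\pi\|_1\le C$ and $\|\pi\|_2\le CN^{-1/2}$. For $C_*$ large, $\pi$ is supported in $[N,K]$.

The polynomial $\mathcal P-1$ vanishes to order $k$ at $1$, and $\mathcal P$ vanishes to order $k$ on $\mathcal Z$. On $|\zeta|\le1/N$, the derivatives of $\mathcal P$ of order less than $k$ are at most $CK^kN^{k-N}\le1/T$.

Multiply (9) by $\pi_n$, sum over $n$, and differentiate at $0$. For both $\tau$ and $\tau'$ we obtain
$$\sum_n\pi_n\gamma_{l,n,d}(u)=(UA_l)^{(d)}(0)+O(1/T).$$
Subtracting the two identities and applying Cauchy–Schwarz in $n$ completes the proof. ∎

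### 6.2. Proof of Proposition 2

Fix $l,n,d$, and put $Z_i=\mathbf 1_{X_i=l}-p_l$ and $B_i=(Y_{i,n}-n\mu)^d$. The variable $Y_{i,n}$ is within $1$ of a sum of $n$ bounded i.i.d. variables. Hence
$$\|B_i\|_4\le CN^{d/2},\qquad\|B_i-B_{i+1}\|_2\le CN^{(d-1)/2}.$$

The $\sigma$-fields $\mathcal G_i=\sigma(V_i,D_{i+1},\dots)$ decrease, and $D_i$ is independent of $\mathcal G_i$. Since $Z_i$ is a function of $(V_i,D_i)$, we have $\mathbb E[Z_i|\mathcal G_i]=z(V_i)$ for a bounded, centered, $1$-periodic function $z$. By (2),
$$w(v)=\sum_{j\ge0}\mathbb E\,z(v-D_1-\dots-D_j)$$
is bounded. The variables $Z_i'=Z_i-w(V_i)+w(V_{i-1})$ are bounded and $\mathcal G_{i-1}$-measurable, and $\mathbb E[Z_i'|\mathcal G_i]=0$. Azuma's inequality gives $\|\widehat p_l-p_l\|_4\le Cm^{-1/2}$.

Up to two boundary terms,
$$\sum_iZ_iB_i=\sum_iZ_i'B_i+\sum_iw(V_i)(B_i-B_{i+1}).$$
The terms of the first sum on the right are orthogonal. In the second sum, covariances are $O(N^{d-1})$, and by (2) they decay geometrically beyond lag $n+1$. Both sums thus have variance $O(mN^d)$.

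Replacing $p_l$ by $\widehat p_l$ changes the average by $(\widehat p_l-p_l)m^{-1}\sum B_i$, whose second moment is $O(N^d/m)$. Summing over $l,n,d$ gives $\mathbb E\|\widehat\Gamma_\mu-\Gamma_\mu(\tau)\|^2\le C/T$.

On the event $|\widehat\mu-\mu|\le N^{-1/2}$, the binomial formula gives
$$\|\widehat\Gamma_{\widehat\mu}-\Gamma_{\widehat\mu}(\tau)\|\le C\|\widehat\Gamma_\mu-\Gamma_\mu(\tau)\|.$$
The complementary event has probability at most $2e^{-cT/N}$ by Hoeffding's inequality, and the left side is always $O(N^k)$. ∎

### 6.3. Proof of Lemma 1

We use formal power series in $y,z$. Put
$$q_j=y+z\xi_j,\qquad w_j=(1-q_j)^{-1},\qquad\Pi_n=q_1\cdots q_n,\qquad\Pi=\sum_{n\ge0}\Pi_n.$$
Summation by parts gives $\sum_{n\ge0}\Pi_n(w_n-w_{n+1})=w_0-\Pi$.

Let $\Pi'$ be $\Pi$ with all indices increased by one. Then $\Pi=1+q_1\Pi'$, so
$$(w_0-w_1)\Pi\sim w_1\Pi'-w_1(1+q_1\Pi')\sim\Pi-w_1.$$
Also $(w_0-w_1)w_0\sim\frac12(w_0-w_1)^2$. Multiplying the first identity by $w_0-w_1$ and removing the term $n=0$, we get
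$$\sum_{n\ge1}(w_0-w_1)\Pi_n(w_n-w_{n+1})\sim w_1-\Pi-\tfrac12(w_0-w_1)^2.\tag{10}$$

Take the coefficient of $y^{m-k}z^k$ and divide it by $\binom mk$. The coefficient of $z^k$ in $(w_0-w_1)^2$ is $(1-y)^{-k-2}E$, for a polynomial $E(\xi_0,\xi_1)$. The right side of (10) therefore gives
$$\xi_1^k-\bar e_m-\frac{m+1}{2(k+1)}E.$$
Twice the identity for $m=N$, minus the identity for $m=2N+1$, eliminates $E$.

The $n$-th term on the left of (10) equals $z^2\nabla_0\nabla_n(w_0w_{n+1})(w_1w_n)\Pi_n$. It contributes only if $n\le m-2$. The stated form of $P_{n,r}$ follows from
$$w_iw_j=\sum_dz^d(1-y)^{-d-2}H_d(\xi_i,\xi_j),\qquad\Pi_n=\sum_jy^{n-j}z^je_j(\xi_1,\dots,\xi_n).\qquad∎$$

### 6.4. Proof of Proposition 3

In this proof, exponents of $L$ depend only on $k,A,\nu$. They do not depend on $N\le L/\log L$. Nor do they depend on $\tau$, since constants depending on $\tau$ are absorbed into a further power of $L$. A negligible quantity stays negligible after multiplication by $L^{CN}$.

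#### 6.4.1. Representation by patterns

A *pattern* of length $n$ is a family $\mathbf p=(d_j,o_j)_{j\le n}$ in $\mathbb N\times\mathbb Z$ whose *offsets* $o_j$ sum to zero, while no nonempty proper subfamily of them does.

Let $\beta^+$ be the Taylor polynomial of degree $L$ of $x/(e^x-1)$, and let $\beta^-(x)=\beta^+(x)+x$. For an integer $Q$, the *symbol* of $\mathbf p$ is
$$\sigma(\mathbf p)=\sum_{\pi\in\mathfrak S_n}\ \prod_{j=1}^n\xi_j^{d_{\pi(j)}}\prod_{j=1}^{n-1}\beta^{\pm}(\nabla_j/Q),$$
where the $j$-th sign is that of $o_{\pi(1)}+\dots+o_{\pi(j)}$.

Call $P(\xi_1,\dots,\xi_n)$, $n\le L$, *$C$-representable* if $|P|\le L^C$ and, for every integer $Q\ge L^C$, there is a sum $\widetilde P=\sum\kappa_{\mathbf p}\sigma(\mathbf p)$ with $|P-\widetilde P|\le L^C/Q$ such that:

- it involves at most $L^C$ patterns of length $n$, and $|\kappa_{\mathbf p}|\le Q^C$;
- each pattern has $d_j\le C$ and $|o_j|\le L^C$, and contains at most $C$ distinct pairs $(d_j,o_j)$.

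**Lemma 2.** *All the $P_{n,r}$ are $C_0$-representable, for some $C_0=C_0(k)$.*

*Proof.* The constant $1$ is represented by $\sigma(\mathbf p)/n!$, with $d_j=0$ and offsets $(1,\dots,1,1-n)$. Indeed, $|\beta^\pm(\nabla_j/Q)-1|\le4\Lambda/Q$ for $Q\ge4\Lambda$.

The following three operations preserve representability, with a larger constant.

*(i) Linear combinations* with $L^{O(1)}$ terms and coefficients of size $L^{O(1)}$.

*(ii) Multiplication by a power sum* $\sum_j\xi_j^d$, $d\le k$. This turns a symbol into a sum of $n$ symbols, in each of which one $d_j$ is raised by $d$.

*(iii) The bracket.* For $P,P'$ in $m$ and $n-m$ variables, put
$$\begin{aligned}[P,P']={}&P(\xi_1,\dots,\xi_m)\,\nabla_m\,P'(\xi_{m+1},\dots,\xi_n)\\&-P'(\xi_1,\dots,\xi_{n-m})\,\nabla_{n-m}\,P(\xi_{n-m+1},\dots,\xi_n).\end{aligned}$$
The bracket is bilinear and $|[P,P']|\le4\Lambda|P||P'|$, so it suffices to treat two symbols.

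Let $\mathbf p,\mathbf p'$ have offsets $o,o'$. Concatenate them, with offsets $2o$ and $2(1+\sum|o_j|)o'$. The only nonempty proper subfamilies with zero sum are the two groups. All the others have sums of modulus at least $2$. Now add $\pm1$ to one offset of the first group and $\mp1$ to one offset of the second. This gives two patterns $\mathbf p^\pm$.

Their symbols differ only in the permutations that list one group entirely before the other. In those terms, they differ only in the factor at the junction. Since $\beta^-(x)-\beta^+(x)=x$,
$$Q\big(\sigma(\mathbf p^-)-\sigma(\mathbf p^+)\big)=[\sigma(\mathbf p),\sigma(\mathbf p')].$$
This proves (iii). The link between Lie brackets and the crossing of subset-sum hyperplanes is known in combinatorics; see Liu et al. (2019).

Now let $u_j=(1-\varepsilon\xi_j)^{-1}$ and $U_n=u_1u_n=\sum_d\varepsilon^dH_d(\xi_1,\xi_n)$. From $\varepsilon u_m\nabla_mu_{m+1}=u_m-u_{m+1}$ we obtain
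$$\varepsilon\sum_{m=1}^{n-1}m[U_m,U_{n-m}]=U_n\sum_{m=1}^{n-1}(2m-n)(u_m-u_{m+1})=U_n\Big(2\sum_{j=1}^nu_j-n(u_1+u_n)\Big).$$
Since $\varepsilon\partial_\varepsilon U_n=U_n(u_1+u_n-2)$, this reads
$$n\,\varepsilon\partial_\varepsilon U_n=2U_n\sum_{j=1}^n(u_j-1)-\varepsilon\sum_{m=1}^{n-1}m[U_m,U_{n-m}].$$
For $d\ge1$, the coefficient of $\varepsilon^d$ expresses $H_d(\xi_1,\xi_n)$ through lower degrees, using (i)–(iii). Induction on $d\le k$ shows that these polynomials are representable.

Finally, $e_j$ is a fixed polynomial in the power sums. The depth of all these operations is bounded in terms of $k$. ∎

#### 6.4.2. Oscillating profiles

Let $\rho$ be an even $C^\infty$ density supported in $[-1,1]$, with Fourier transform $\widehat\rho\ge0$. Define $\phi$ by
$$\widehat\phi(\zeta)=\sin^{2L}(\zeta/2)\,\widehat\rho(\zeta/L).$$
Then $\phi$ is supported in $[-2L,2L]$, $\|\phi\|_1\le1$, and its moments of order less than $2L$ vanish. Put
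$$\mathsf m_j(B)=\int_0^\infty\frac{(-x)^j}{j!}B(x)\,dx.$$

For $n\le L$ and $-1\le r\le k-2$, we choose a linear combination $\phi_{n,r}$ of the first $k$ iterated primitives of $\phi$ such that
$$B_{n,r}=\phi_{n,r}*\phi^{*(n-1)}\quad\text{satisfies}\quad\mathsf m_j(B_{n,r})=\mathbf 1_{j=r+1},\qquad0\le j<k.\tag{11}$$
To see that this is possible, note that the vanishing moments give
$$\mathsf m_j(B)=-\frac1{2\pi}\int(\mathrm i\zeta)^{-j-1}\widehat B(\zeta)\,d\zeta.$$
Up to the signs of its columns, the matrix of (11) is thus the Gram matrix of the functions $(\mathrm i\zeta)^{-j-1}$, $j<k$, for the weight $\widehat\phi^{\,n}/2\pi$. We have $\widehat\phi^{\,n}\ge1/2$ on $|\zeta-\pi|\le c/L$, so its least eigenvalue is at least $L^{-C}$.

Hence $\phi_{n,r}$ exists and has $C^\nu$ norm at most $L^C$. It is supported in $[-2L,2L]$, and its moments of order less than $L$ vanish.

For any profile $\phi$, write $\phi^\eta=\eta^{-1}\phi(\cdot/\eta)$. We have $|\mathsf m_j(B_{n,r})|\le L^C(2L^2)^j/j!$. Together with (11), this shows that for $\eta\le L^{-8}$,
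$$\widetilde H_{n,r}:=\sum_{j=0}^{L-1}\eta^{j-r}\mathsf m_{j+1}(B_{n,r})H_j\qquad\text{satisfies}\qquad|\widetilde H_{n,r}-H_r|\le\eta L^C.\tag{12}$$

#### 6.4.3. Construction of $g$ and $h$

We choose $Q,Q_1,Q_2,1/\eta,1/\epsilon$, in this order, as increasing and sufficiently large fixed integer powers of $L$.

Apply Lemma 2 to obtain the sums $\widetilde P_{n,r}$. List their patterns as $\mathbf p_i$, $1\le i\le\bar\imath\le L^C$, with lengths $n_i$, indices $r_i$ and coefficients $\kappa_i$. For later use, we also include the pattern $((0,0))$ of length one, with $r_i=-1$ and coefficient $\iota\in\{0,1\}$. Thus $\widetilde P_{1,-1}=\iota$, and all the $\widetilde P_{n,r}$ not yet defined are zero. Set
$$W_n=\nabla_0\nabla_n\sum_{r=-1}^{k-2}\widetilde H_{n,r}(\xi_0,\xi_{n+1})\widetilde P_{n,r}.\tag{13}$$
By Lemma 2 and (12), $|W_n-\mathcal N_n|\le L^C(1/Q+\eta)\le L^{-A}$.

Call the last entry of $\mathbf p_i$ its *mark*, and denote it by $(d_i^*,o_i^*)$. Number the distinct values of the other entries by $e=1,2,\dots$, so that $e\le C_0$. A *letter* is a pair $\alpha=(i,e)$. It has a value $(d_\alpha,o_\alpha)$ and a multiplicity $n_\alpha$ among the unmarked entries of $\mathbf p_i$.

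With $Z=L\bar\imath^{\,2}+1$, assign the tags
$$z_{(i,e)}=1+iZ+i^2Z^2+Z^{2+e},\qquad z_i^*=\sum_en_{(i,e)}z_{(i,e)}.$$
The base-$Z$ digits of a sum of at most $L$ tags give the number of letters, the sums of their indices $i$ and of the squares $i^2$, and the multiplicity of each $e$. By strict convexity, as in Behrend (1946):

(∗) *Such a sum equals $z_i^*$ only if the letters are exactly those of $\mathbf p_i$, with their multiplicities.*

Define the displacements
$$v_\alpha=\frac{o_\alpha}{Q_1}+\frac{z_\alpha}{Q_2},\qquad v_i^*=\frac{o_i^*}{Q_1}-\frac{z_i^*}{Q_2}.$$
Choose $Q_1$ and $Q_2$ so that any family of at most $L$ letters and one mark satisfies $\sum|o|/Q_1\le1/(4Q)$ and $\sum|z|/Q_2\le1/(4Q_1)$. Then take $4L^2\eta<1/Q_2$.

Let $\mathcal Y=\{y\in Q^{-1}\mathbb Z\cap(a,b):\delta(y)\ge L^{-2}\}$, and put
$$g=\frac\epsilon Q\sum_\alpha\sum_{y\in\mathcal Y}\tau^{(d_\alpha)}(y)\,\phi^\eta(\cdot-y-v_\alpha),$$
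$$h=\sum_i\frac{\kappa_i\prod_en_{(i,e)}!}{\epsilon^{n_i-1}\eta^{r_i+1}}\sum_{y\in\mathcal Y}\tau^{(d_i^*)}(y)\,\phi^\eta_{n_i,r_i}(\cdot-y-v_i^*).$$
We call the summands *bumps*. Each has zero integral.

By (3), the absolute values of the bumps of $g$ add up to at most $\epsilon L^C\tau$, and their $C^\nu$ norms add up to at most $\epsilon L^C$. Here $C$ does not depend on $\epsilon$. Choose $\epsilon$ with $\epsilon L^C\le L^{-A}$.

The corresponding bounds for $h$ are $L^{C_1N}\tau$ and $L^{C_1N}$, where $C_1\ge1$ does not depend on $N$. Taking $c_0=1/(20C_1)$ gives (7).

#### 6.4.4. What the counts see

Fix $n\le L$ and a pair $(t,\Psi)$ in the definition of $\|\cdot\|_{\rm obs}$. Denote the successive times of the block by $t,t_0,\dots,t_n,t'$. The test function is then
$$\Psi(\lfloor t_0\rfloor,\mathbf k,\lfloor t_n\rfloor,t'),\qquad\mathbf k=(\lfloor t_j\rfloor)_{0<j<n}.$$

*One product of bumps.* Expand $G_n$ into products of bumps, and consider one product without its scalar weight. Let $\bar S_j\in Q_2^{-1}\mathbb Z$ be the partial sums of the centres of its bumps, and put $l=\lceil\bar S_n\rceil$. On the support of the product, $|t_j-t_0-\bar S_j|\le2L^2\eta$.

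Fix $(\mathbf k,t')$ and write $\Psi(m,m')$ for the dependence on $\lfloor t_0\rfloor=m$ and $\lfloor t_n\rfloor=m'$. The pairs with $m'-m\in\{l-1,l\}$ form a staircase. Along it we can solve recursively
$$\Psi(m,m')=F_1(m)+F_2(m').$$
Since $t_0\in t+I$, only boundedly many pairs matter, and we may take $|F_1|,|F_2|\le C$.

The contribution of $F_1$ is negligible. Indeed, $F_1$ does not depend on $t_n$, and integration over $t_n$ convolves $\tau$ with a profile having $L$ vanishing moments. By (4), that convolution has $L^1$ norm at most $L^C(2L\eta\Lambda)^L$. The same holds for $F_2$, by integrating over $t_0$.

If $\bar S_n\notin\mathbb Z$, the pair $(\lfloor t_0\rfloor,\lfloor t_n\rfloor)$ always lies on the staircase. The whole product is then negligible.

Suppose now that $\bar S_n=l$, and let $i$ be the index of the mark. The tags must cancel. By (∗), $n=n_i$ and the bumps follow a permutation $\pi$ of $\mathbf p_i$. The total displacement is zero. For $0<j<n$, the $j$-th partial displacement is nonzero, has modulus less than $1/Q$, and has the sign of $o_{\pi(1)}+\dots+o_{\pi(j)}$. In particular, $\bar S_j\notin\mathbb Z$.

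The pair leaves the staircase only when $t_0=m-x$ and $t_n=m'+x'$, where $m\in\mathbb Z$, $m'=m+l$ and $0\le x,x'\le2L^2\eta$. In that case $\mathbf k=(\lfloor m+\bar S_j\rfloor)_j$, and $\Psi-F_1-F_2=-\square\Psi(m,m')$, where
$$\square\Psi(m,m')=\Psi(m,m')-\Psi(m-1,m')-\Psi(m,m'-1)+\Psi(m-1,m'-1).$$
Before integration over $t'$, the remaining contribution is therefore
$$-\sum_m\square\Psi(m,m')\iint_{x,x'>0}\tau(m-t-x)\,B^\eta_{n,r_i}(x+x')\,\tau(t'-m'-x')\,dx\,dx'.$$
Expand the two factors $\tau$ up to total order $L-1$ in $(x,x')$. By (4), the remainder is negligible. The beta integral then gives
$$\eta^{r_i+1}\sum_m\square\Psi(m,m')\,(\widetilde H_{n,r_i}\tau)(m-t,\,t'-m').\tag{14}$$

*Summation over the products.* We now sum (14) with the weights of the bumps. The powers of $\epsilon$ and $\eta$ cancel. The factorials turn the sum over arrangements of the letters and the mark into a sum over $\pi\in\mathfrak S_n$. We may also replace $\mathcal Y$ by $Q^{-1}\mathbb Z$. By (3), the added weights are at most $e^{-L^2/2}$, so the error is negligible.

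For fixed $\pi,m,m',\mathbf k$, the sum over the centres is
$$Q^{1-n}\sum_{t_1,\dots,t_{n-1}}\ \prod_{j=1}^n\tau^{(d_{\pi(j)})}(t_j-t_{j-1}),\qquad t_0=m,\quad t_n=m'.$$
Here $t_j\in Q^{-1}\mathbb Z$ runs over $[k_j,k_j+1)$ if the $j$-th sign is positive, and over $(k_j,k_j+1]$ if it is negative. For these two kinds of interval, the Euler–Maclaurin formula reads
$$Q^{-1}\sum f=\int\beta^\pm(\partial/Q)f+Q^{-L}\int\varpi f^{(L)},\qquad|\varpi|\le1.$$
Apply it in each $t_j$, recalling that $\partial_{t_j}$ acts as $\nabla_j$. By (4), the terms containing a remainder add up to at most $L^{CN}(2\Lambda/Q)^L$, which is negligible. After summation over $\pi$, the main term is the integral of $\sigma(\mathbf p_i)\tau$ over the cells $\mathbf k$.

Finally, every smooth compactly supported $F$ satisfies
$$\sum_{m,m'}\square\Psi(m,m')F(m,m')=\iint\Psi(\lfloor t_0\rfloor,\lfloor t_n\rfloor)\,\partial_{t_0}\partial_{t_n}F\,dt_0\,dt_n.$$
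This supplies the factor $\nabla_0\nabla_n$. Summing over $i$ gives the integral of $\Psi$ against $W_n\tau$, with $W_n$ as in (13). All errors are uniform in $t$ and $\Psi$, which proves (8). ∎

**Remark 1.** The parameters of the construction do not depend on $\tau$, so $h$ is linear in $\tau$. Let $h^\circ$ be the sum of the bumps of $h$ whose centres are not integers. It satisfies the same bounds (7) as $h$. By the case $\bar S_n\notin\mathbb Z$ above, $\|\tau\otimes h^\circ\otimes\tau\|_{\rm obs}$ is negligible. The difference $h-h^\circ$ depends on $\tau$ only through its derivatives of order at most $C_0$ at the integers of $(a,b)$.

### 6.5. Proof of Theorem 2

#### 6.5.1. A two-point bound

Let $\tau\in\mathcal V$ be a reference density, and let $J=\lceil T/a\rceil$. The observations are almost surely a function of $\lfloor T_0\rfloor,\dots,\lfloor T_J\rfloor$.

Consider an affine path $(\tau_\theta)_{0\le\theta\le\theta_*}$ in $\mathcal V$, with direction $\dot\tau$, such that $|\tau_\theta-\tau|\le2L^{-A}\tau$ for some $A\ge2$. For $F$ supported in $I^m$, put
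$$\langle F\rangle=\sum_{i=0}^{J-m}\tau_\theta^{\otimes i}\otimes F\otimes\tau_\theta^{\otimes(J-m-i)}.$$
If $m\le2L$ and $\int F=0$, then $\langle F\rangle/\tau_\theta^{\otimes J}$ is a sum of centered $m$-dependent variables. Hence
$$\|\langle F\rangle\|_1\le C\sqrt{mT}\,\|F\|_\tau.\tag{15}$$

The probability of any observable event has $\theta$-derivative at most $C\|\dot\tau\|_1+\|\langle\dot\tau\rangle\|_{\rm obs}$ in modulus. The first term accounts for the law of $T_0$.

Le Cam's two-point bound (Tsybakov (2009), Chapter 2) states that two laws at total variation distance at most $1/2$ force a maximal quadratic risk of at least $1/16$ times the squared difference of their parameters. Thus
$$\theta_*\sup_\theta\big(C\|\dot\tau\|_1+\|\langle\dot\tau\rangle\|_{\rm obs}\big)\le\frac12\quad\Longrightarrow\quad\mathcal R_T(\psi,\mathcal V)\ge\frac{\theta_*^2}{16}\Big(\int\psi\dot\tau\Big)^2.\tag{16}$$

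For $k=1$, choose $\dot\tau\in C_c^\infty(a,b)$ with $\int\dot\tau=0$ and $\int\psi\dot\tau\ne0$. Then (15) and (16), with $\theta_*=cT^{-1/2}$, prove the theorem. We now assume $k\ge2$.

#### 6.5.2. The least favourable path

Take $A=A(k)$ large, let $\nu$ be the index of $\mathcal V$, and let $N,g,h$ be given by Proposition 3.

Let $\chi$ be a smooth cutoff equal to $0$ where $\delta\le L^{-2}$ and to $1$ where $\delta\ge2L^{-2}$, with $\|\chi^{(j)}\|_\infty=O(L^{2j})$. Put $f=(\chi\tau)^{(k)}$. By (3), $|f|\le L^C\tau$ and $\|f-\tau^{(k)}\|_{C^\nu}$ is negligible. Define
$$\tau_\theta=\tau+g_\theta,\qquad g_\theta=g+\theta(f-h),\qquad0\le\theta\le T^{-2/5}.$$
By (7), these are densities in $\mathcal V$, and $|g_\theta|\le2L^{-A}\tau$. We claim that
$$\|\langle f-h\rangle\|_{\rm obs}\le C\sqrt{TN^{1-k}}.\tag{17}$$

In each term of $\langle h\rangle$, expand the factors $\tau+g_\theta$ outwards from $h$, stopping on each side at the first $\tau$. This gives
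$$\sum_n\langle\tau\otimes G_n^\theta\otimes\tau\rangle,$$
where $G_n^\theta$ is $G_n$ with $g_\theta$ in place of $g$. It also gives terms in which the expansion reaches an end of the sample, and these have total mass $O(\|h\|_1)$.

The terms with $n>L$ are negligible. For $n\le L$, the difference $G_n^\theta-G_n$ has zero integral and is bounded by $2n^2T^{-1/5}\tau^{\otimes n}$. By (15),
$$\Big\|\langle h\rangle-\sum_{n\le L}\langle\tau\otimes G_n\otimes\tau\rangle\Big\|_1\le CL^4T^{3/10}.\tag{18}$$
By (5), (8) and (15), we may then replace $\tau\otimes G_n\otimes\tau$ by $\mathcal N_n\tau$. The total cost in $\|\cdot\|_{\rm obs}$ is $O(L^{2-A}\sqrt T)$.

We next apply (6). The norms of all its monomials add up to at most $L^C$, with $C=C(k)$, and none of them is constant. In the function associated with each monomial, replace every undifferentiated factor $\tau$ by $\tau_\theta$. By (15), this costs at most $L^{C-A}\sqrt T$ in total. After the replacement, monomials that differ by a shift have the same $\langle\cdot\rangle$, apart from $O(L)$ boundary terms. Consequently,
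$$\big\|\langle f-h\rangle-2\langle\bar e_N\tau\rangle+\langle\bar e_{2N+1}\tau\rangle\big\|_{\rm obs}\le L^{C-A}\sqrt T+L^CT^{3/10},$$
where $C$ depends only on $k$.

Distinct monomials of $e_k$ are orthogonal for $\|\cdot\|_\tau$, so
$$\|\bar e_m\tau\|_\tau^2=\binom mk^{-1}\|\tau^{(1)}\|_\tau^{2k}.$$
With $A=C+k$, a last application of (15) proves (17).

We can now use (16) with $\theta_*=c\sqrt{N^{k-1}/T}$, for $c$ small. This gives
$$\mathcal R_T(\psi,\mathcal V)\ge c\,\frac{\ell_T^{k-1}}T\Big(\int\psi(f-h)\Big)^2.\tag{19}$$

#### 6.5.3. Identification of the functional

Suppose that $\mathcal R_T(\psi,\mathcal V)=o(\ell_T^{k-1}/T)$ along a sequence $T\to\infty$. We show that $\psi\in\mathcal S_{k-1}$. All limits below are taken along this sequence. By (19), for every reference density $\tau\in\mathcal V$ and both values of $\iota$,
$$\int\psi(\tau^{(k)}-h)\to0.\tag{20}$$

*Bumps away from the grid.* Consider the path $\tau+\theta h^\circ$, $0\le\theta\le T^{-2/5}$. The argument leading to (18), now with $g=0$, and Remark 1 give
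$$\|\langle h^\circ\rangle\|_{\rm obs}\le CL^4T^{3/10}.$$
Thus (16) applies with $\theta_*=T^{-2/5}$ and yields $\int\psi h^\circ\to0$. Hence
$$\int\psi\big(\tau^{(k)}-(h-h^\circ)\big)\to0.\tag{21}$$

*The function $\psi$ is piecewise polynomial.* Let $P$ be a polynomial whose derivatives of order at most $C_0$ vanish at the integers of $(a,b)$. For small $t>0$, the normalization of $\tau+tP\omega$ is a reference density in $\mathcal V$. Apply (21) to this density and to $\tau$. By Remark 1, the terms $h-h^\circ$ cancel once the normalization is undone. We obtain
$$\int\psi\,(P\omega)^{(k)}=0.$$
Every function in $C_c^\infty((a,b)\setminus\mathbb Z)$ is a $C^k$ limit of such functions $P\omega$. Therefore $\psi$ agrees almost everywhere on each cell with a polynomial of degree less than $k$.

*The function $\psi$ has no jumps.* Subtracting (20) for $\iota=0$ and for $\iota=1$ gives
$$\sum_{y\in\mathcal Y}\tau(y)\int\psi\,\phi^\eta_{1,-1}(\cdot-y)\to0.$$
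For $y\notin\mathbb Z$, the integral is zero because of the vanishing moments. For $y=l\in\mathbb Z$, it equals $\psi(l+)-\psi(l-)$ by (11). Hence
$$\sum_{l\in\mathbb Z\cap(a,b)}\tau(l)\big(\psi(l+)-\psi(l-)\big)=0$$
for every reference density $\tau\in\mathcal V$. Apply this to the normalization of $\tau+tP\omega$, where $P$ is now an arbitrary polynomial. All the jumps must vanish.

Thus $\psi\in\mathcal S_{k-1}$, which completes the proof. ∎
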